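# Optimal Rates for Stochastic Tchebycheff Approximation of Hölder Functions

Claude

*Autonomous unpublished manuscript*

The best uniform approximation of a regression function $f$ is to be found from $n$ noisy values. The function lies in a known Hölder ball of order $s$ and is subject to no Haar condition. For a smooth extended Haar system of $N+1\ge2$ functions on an interval, the minimax rate under sequential designs is $n^{-s^2/(2s^2+2sN+N)}$, and fixed designs are slower by a power of $n$. Two further results concern smooth systems on a cube and individual $f$ in the ball of half the radius. Among methods with guaranteed confidence, one algorithm estimates the minimal error at optimal cost for every such $f$, up to an iterated logarithm. If the system has no common zero and $f$ is not in its span, a necessary and sufficient condition is given for such methods to find the best approximation with order $n^{-1/2}$.

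## 1. Introduction

The Remes algorithm computes the best uniform approximation of any continuous function $f$ by a Haar system $h_0,\dots,h_N$. If $f$ can be observed only with noise, one would like a procedure of comparable generality, and one would like to know how many observations are needed. Following Pantel [13], Walk [15] studied this problem by stochastic iteration. For $f\in C^2[0,1]$ he estimated the optimal coefficients and the minimal error with order $n^{-1/2}$. Besides a stability condition, he assumed Haar's condition for the enlarged system $h_0,\dots,h_N,f$; for polynomials the typical case is $f^{(N+1)}\neq0$. The alternant can then be found by a local search. This assumption is very restrictive, and it is not available in several variables.

Here it is dropped. We assume a known bound on a Hölder norm of order $s$ of $f$ and on the variance of the noise. Section 2 describes an algorithm for any finite system of equally smooth functions on $[0,1]^d$, and Section 3 analyses it. Three results follow. Their lower bounds refer to normal noise and to methods whose confidence level is valid on the whole Hölder ball. In the first two, $f$ lies in the ball of half the radius.

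* For each $f$, the number of observations needed to find the minimal error within $t$ is given by an explicit sum over dyadic cubes, up to a factor $O(\log\log(1/t))$ (Sect. 4).
* Let the system have no common zero, and let $f$ lie outside its span. The best approximation can be found within $\delta$ from $O(\delta^{-2})$ observations if and only if it is strongly unique and the nearly extremal sets of the error function satisfy a covering condition (Sect. 5).
* For smooth extended Haar systems on $[0,1]$ with $N\ge1$, the exact minimax orders for the best approximation are found, both for sequential and for fixed designs (Sect. 6). For Walk's smoothness $s=2$ they are $n^{-4/(5N+8)}$ and $(n^{-1}\log n)^{4/(5N+10)}$.

The closest deterministic result is due to Kroó [10], who found the modulus of continuity of best trigonometric approximation on smoothness classes. Inequality (19) below is the counterpart of his upper bound. Combined with a uniform estimate of $f$, it gives only the slower of the two orders. Robust polynomial regression [8] aims at a constant multiple of the minimal error rather than at the best approximation itself.

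For the simpler problem of maximizing a function, local rates under Hölder smoothness were studied by Wang, Balakrishnan and Singh [16]. Certified maximization of individual Lipschitz functions was studied by Bachoc, Cesari and Gerchinovitz [3], de Montbrun and Gerchinovitz [5], and Zhao [17], the last two including noise. We borrow the use of dyadic trees and of sums over nearly optimal sets from this literature. The ellipsoid method was applied to finite linear programs with noisy right-hand sides by Zheng, Waggoner, Liu and Chen [18].

The point of the present algorithm is that the accuracy with which $f(x)$ is measured depends on how much the approximation is still undetermined at $x$. An ill-conditioned approximation problem requires very accurate measurements, but only on a small set.

## 2. The Model

Let $T=[0,1]^d$ and $s>0$, and let $\|\cdot\|$ be the maximum norm on $T$. Let $\|g\|_s$ be the largest of the following numbers: the maximum norms of the partial derivatives of $g$ of order less than $s$, including $g$ itself, and the Hölder constants with exponent $s+1-\lceil s\rceil$ of those of order $\lceil s\rceil-1$. Put $F=\{g:\|g\|_s\le1\}$.

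Let $H$ be spanned by linearly independent functions $h_0,\dots,h_N$ with $\|h_k\|_s<\infty$, and put $m=N+2$. The minimal error of $f\in F$ is $\lambda^*=\lambda^*(f)=\min_{p\in H}\|f-p\|$, and $p^*$ denotes a best approximation. Since $H$ is fixed, estimating $p^*$ is equivalent to estimating its coefficients. Positive constants $c,C,C_1,\dots$ depend only on $H,s,d$, unless they carry the index $f$.

A *method* chooses points $X_n\in T$ sequentially, possibly at random, and observes $f(X_n)+\xi_n$, where
$$E(\xi_n\mid\mathfrak A_n)=0,\qquad E(\xi_n^2\mid\mathfrak A_n)\le1. \tag{1}$$
Here $\mathfrak A_n$ is generated by the past and $X_n$. The method stops after $\nu\le\infty$ observations, and gives an answer if $\nu<\infty$. Only observations are counted as cost. **All upper bounds hold under (1). All lower bounds refer to independent standard normal $\xi_n$.**

Let $0<\alpha\le1/8$. An answer $\hat\lambda$ is *admissible* at accuracy $t$ if $|\hat\lambda-\lambda^*|\le t$. An answer $\hat p\in H$ is admissible at accuracy $\delta$ if $\|\hat p-p^*\|\le\delta$ for every best approximation $p^*$. We speak of a *$(t,\alpha)$-method for $\lambda^*$*, or a *$(\delta,\alpha)$-method for $p^*$*, if for every $f\in F$ the probability of stopping with an inadmissible answer is at most $\alpha$. The least $n$ with $P_f(\nu\le n)\ge1/2$ is denoted by $\operatorname{med}_f\nu$; it may be infinite.

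We use the classical characterization theorem [4, Chap. 3]. If $\lambda^*>0$, there are at most $m$ distinct points $x_i$, signs $\sigma_i$, and weights $\omega_i>0$ of sum one, such that
$$\sigma_i(f-p^*)(x_i)=\|f-p^*\|,\qquad \sum_i\omega_i\sigma_ip(x_i)=0\quad(p\in H). \tag{2}$$
Conversely, (2) implies that $p^*$ is a best approximation.

**The measure of difficulty.** A *constraint* is a pair $a=(x,\sigma)\in T\times\{-1,1\}$. For $z=(p,\lambda)$ in the $m$-dimensional space $H\times\mathbb R$, put
$$\ell_a(z)=\lambda+\sigma p(x),\qquad b_a=\sigma f(x).$$
Thus $\|f-p\|\le\lambda$ means that every *slack* $\ell_a(z)-b_a$ is nonnegative. For $t>0$ define
$$B_t=\{(p,\lambda):\|f-p\|\le\lambda\le\lambda^*+t\},$$
$$S_t(a)=\max_{z\in B_t}\ell_a(z)-b_a,\qquad S_t(x)=\min_\sigma S_t(x,\sigma).$$
Let $D(t)$ be the diameter of $\{p\in H:\|f-p\|\le\lambda^*+t\}$, and put $z^*=(p^*,\lambda^*)$. By convexity, for $0<\theta\le1$,
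$$z^*+\theta(B_t-z^*)\subset B_{\theta t}\subset B_t,\qquad \theta S_t\le S_{\theta t}\le S_t,\qquad \theta D(t)\le D(\theta t)\le D(t). \tag{3}$$
Moreover,
$$t\le\min_xS_t(x)\le mt. \tag{4}$$
For the first inequality use $(p^*,\lambda^*+t)$. For the second, the weighted sum of the slacks at the constraints in (2) equals $\lambda-\lambda^*\le t$, and one weight is at least $1/m$. If $\lambda^*=0$, then simply $S_t\le2t$.

A *cube of level $k$* is a closed dyadic subcube of $T$ of side $2^{-k}$. Put $\varepsilon_k=2^{-ks}$. For $t\le1$, let $M_k(t)$ be the number of cubes $Q$ of level $k$ with $\min_QS_t\le\varepsilon_k$, and let $K=K(t)$ be the largest integer with $\varepsilon_K\ge t$. Then $M_k(t)=0$ for $k>K$, and we also put $M_k(t)=0$ for $k<0$. Define
$$\Gamma(f,t)=\sum_{k=0}^K\varepsilon_k^{-2}M_k(t),\qquad \Gamma^*(f,t)=\sum_{k=0}^K\varepsilon_k^{-2}M_k(t)\log(K-k+2).$$
By (4), $\Gamma(f,t)\ge ct^{-2}$ for $t\le1/m$. For $A\ge1$ and $k_A=\lceil s^{-1}\log_2A\rceil$, passing to ancestors gives
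$$\#\{Q\text{ of level }k:\min_QS_t\le A\varepsilon_k\}\le2^{dk_A}\bigl(1+M_{k-k_A}(t)\bigr). \tag{5}$$

**Local estimates.** The algorithm has parameters $t\in(0,1]$, $\delta\ge0$ and $\alpha$. Put $\eta=1/(4m)$, let $L$ be the least integer with $\varepsilon_L\le\eta^2t/32$, and put
$$\beta_k=c_0\alpha(L-k+1)^{-3}\qquad(0\le k\le L).$$
The small constant $c_0$ is chosen in Section 3. Note that $0\le L-K\le C$.

On a cube $Q$ of level $k$, tensor product interpolation on a fixed number of equal subcubes gives a continuous interpolant $I_Qf$ with $|f-I_Qf|\le\varepsilon_k$ for all $f\in F$. The number of nodes and the Lebesgue constant are bounded independently of $Q$.

For $j=0,1,\dots$, form an estimate $f_{Q,j}$ of $I_Qf$ by replacing each nodal value by a median of block means of new observations [11]. Call it *good* if $|f_{Q,j}-I_Qf|\le2^{-j}\varepsilon_k$ on $Q$, and *bad* otherwise. A good estimate differs from $f$ by at most $2\varepsilon_k$. Apply Tchebycheff's inequality to each block and Azuma's inequality to the number of inaccurate blocks. This shows that at most
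$$8^jn_k\text{ observations},\qquad n_k=C\varepsilon_k^{-2}\log(1/\beta_k),$$
suffice to ensure
$$P(f_{Q,j}\text{ is bad}\mid\text{past})\le2^{-12j}\beta_k. \tag{6}$$
Each estimate is computed when it is first needed and is reused afterwards.

**The algorithm.** Let $\mathcal E_0$ be the ellipsoid of least volume containing $\{(p,\lambda):\|p\|\le3,\ |\lambda|\le2\}$. Step $i$ starts from an ellipsoid $\mathcal E_i$ with centre $z_i=(p_i,\lambda_i)$. For linear functionals $\ell$ and constraints $a$, write
$$\rho_i(\ell)=\max_{z\in\mathcal E_i}\ell(z-z_i),\qquad v_i(a)=\ell_a(z_i)-\eta\rho_i(\ell_a).$$

* **(S1)** If $\|p-p_i\|\le\delta$ for all $(p,\lambda)\in\mathcal E_i$, stop with $\hat p=p_i$. Otherwise perform the search described below.
* **(S2)** If the search returns a constraint $a$, let $\mathcal E_{i+1}$ be the least ellipsoid containing $\{z\in\mathcal E_i:\ell_a(z-z_i)\ge-2\eta\rho_i(\ell_a)\}$.
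* **(S3)** Suppose that the search returns nothing. If $\lambda\ge\lambda_i-t$ on $\mathcal E_i$, stop with $(\hat p,\hat\lambda)=z_i$. Otherwise let $\mathcal E_{i+1}$ be the least ellipsoid containing $\mathcal E_i\cap\{\lambda\le\lambda_i\}$.

Since $2\eta<1/m$, the shallow cut lemma [7, Sect. 3.3] gives $\operatorname{vol}\mathcal E_{i+1}\le\vartheta\operatorname{vol}\mathcal E_i$ with $\vartheta=\vartheta(m)<1$. The run is broken off, with an arbitrary answer, after $C_0(L+1)$ steps, where $C_0$ is large.

The search begins by examining the cube $T$. If $Q$ is the $n$th distinct cube of its level examined during the run, put $J_Q=\lceil\frac16\log_2n\rceil$. Let $Q$ have level $k$. A constraint $a=(x,\sigma)$ with $x\in Q$ is *wide* if $\eta\rho_i(\ell_a)\ge8\varepsilon_k$, and *narrow* otherwise. The examination of $Q$ has two parts.

* **(E1)** For $j=0,\dots,J_Q$ in turn, form
$$G_j=\max\{\sigma f_{Q,j}(x)-v_i(a):a\text{ wide}\},\qquad\max\emptyset=-\infty,$$
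and pass to (E2) as soon as $G_j<-(6-2^{2-j})\varepsilon_k$. If this never happens, end the whole search and return a constraint attaining $G_{J_Q}$.
* **(E2)** If $k<L$ and $\sigma f_{Q,0}(x)-v_i(a)\ge-2\varepsilon_k$ for some narrow $a$, *split* $Q$, that is, examine its $2^d$ children in turn.

The repeated tests in (E1) make it unnecessary to require that all estimates be good, which would cost a logarithm. Devices with this purpose are known for the selection of a nearly best arm [2, 6].

## 3. Convergence of the Algorithm

Fix $f\in F$. A step whose search returns $a$ is called *correct* if
$$b_a\ge\ell_a(z_i)-2\eta\rho_i(\ell_a). \tag{7}$$
A step whose search returns nothing is called correct if
$$b_a\le\ell_a(z_i)-\tfrac12\eta\rho_i(\ell_a)\quad\text{for all }a. \tag{8}$$
A step that stops in (S1) is always called correct.

Put $\tau_0=1$. After a cut in (S3) put $\tau_{i+1}=\min(\tau_i,\lambda_i-\lambda^*)$, and after (S2) put $\tau_{i+1}=\tau_i$. Let $w_\tau(\ell)=\max_{B_\tau}\ell-\min_{B_\tau}\ell$.

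**Lemma 1.** *If the steps before step $i$ are correct, then*
$$B_{\tau_i}\subset\mathcal E_i,\qquad \eta t/2\le\tau_i\le1,\qquad \operatorname{vol}\mathcal E_i\le C\operatorname{vol}B_{\tau_i}. \tag{9}$$
*Furthermore, with a constant $C_1\ge1$,*
$$\tfrac12w_{\tau_i}\le\rho_i\le C_1w_{\tau_i},\qquad \rho_i(\ell_a)\ge\tfrac12\tau_i,\qquad \max_{\mathcal E_i}\|p-p_i\|\le C_1D(\tau_i), \tag{10}$$
$$i-j\le C\bigl(1+\log(\tau_j/\tau_i)\bigr)\qquad(j\le i). \tag{11}$$

*Proof.* The set $B_1$ lies in the cylinder used to define $\mathcal E_0$. It contains $\{\|p-p^*\|\le\frac12,\ |\lambda-\lambda^*-\frac34|\le\frac14\}$, and hence a translate of that cylinder scaled by $1/8$. John's theorem gives (9) for $i=0$.

By (7), a correct cut in (S2) removes no point of $B_{\tau_i}$, so it preserves (9). Consider a correct cut in (S3). By (8), the ellipsoid $z_i+\frac12\eta(\mathcal E_i-z_i)$ satisfies all constraints. Its half-width in $\lambda$ exceeds $\eta t/2$, so $\lambda_i-\lambda^*>\eta t/2$. The cut retains $B_{\tau_{i+1}}$. If $\tau_{i+1}<\tau_i$, then half of this smaller ellipsoid lies in $B_{\tau_{i+1}}$, and the volume bound holds with constant $2(2/\eta)^m$. Otherwise the previous volume bound persists. This proves (9).

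Choose coordinates in which $\mathcal E_i$ is the unit ball, and let $\rho_i(\ell)=1$. Then $w_{\tau_i}(\ell)\le2$ and $c\le\operatorname{vol}B_{\tau_i}\le Cw_{\tau_i}(\ell)$. This is the first part of (10). The second holds because $B_{\tau_i}$ contains $z^*$ and $(p^*,\lambda^*+\tau_i)$. The third follows from the first, applied to the functionals $(p,\lambda)\mapsto p(x)$. Finally, (3) and (9) give
$$\vartheta^{\,i-j}\operatorname{vol}\mathcal E_j\ge\operatorname{vol}B_{\tau_i}\ge c(\tau_i/\tau_j)^m\operatorname{vol}\mathcal E_j,$$
which implies (11). ∎

The next lemma reduces (8) to boundedly many constraints that do not depend on the noise. It is related to the kernels of [1].

**Lemma 2.** *For each integer $l\ge0$ there is a nonrandom set $R_l$ of at most $C$ constraints with the following property. Suppose that the steps before step $i$ are correct, that $2^{-l-1}<\tau_i\le2^{-l}$, and that $b_a\le v_i(a)$ for all $a\in R_l$. Then (8) holds.*

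*Proof.* The width $w=w_{2^{-l}}$ is a norm on the dual of $H\times\mathbb R$, and $w/4\le\rho_i\le C_1w$ by (3) and (10). Put
$$\bar\ell_a=\ell_a/w(\ell_a),\qquad \Delta_a=(\ell_a(z^*)-b_a)/w(\ell_a)\ge0,\qquad \gamma=\eta/(8+16C_1).$$
Partition the unit sphere of $w$ into at most $C$ sets of diameter at most $\gamma$, and classify the constraints by the set containing $\bar\ell_a$. From each nonempty class choose a constraint $a'$ for which $\Delta_{a'}$ exceeds the infimum over the class by at most $\gamma$. These constraints form $R_l$.

Consider
$$\psi(a)=\frac{v_i(a)-b_a}{w(\ell_a)}=\Delta_a+\bar\ell_a(z_i-z^*)-\eta\rho_i(\bar\ell_a).$$
Since $z^*\in\mathcal E_i$, for $a$ in the class of $a'$ we have
$$\psi(a)\ge\psi(a')-\gamma-2C_1\gamma\ge-\eta/8\ge-\tfrac12\eta\rho_i(\bar\ell_a).$$
This is (8). ∎

**Proposition.** *Let $\tau\in[t,1]$ satisfy $\tau=t$ or $C_1D(\tau)\le\delta$. With probability at least $1-\alpha$, all steps are correct, the algorithm stops in (S1) or (S3), and, with $K=K(t)$,*
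$$\nu\le Ct^{-2}\log\frac1\alpha+C\sum_{k=0}^K\varepsilon_k^{-2}M_k(\tau)\log\frac{K-k+2}{\alpha}. \tag{12}$$
*On this event, a stop in (S1) gives $\|\hat p-p^*\|\le\delta$ for every best approximation $p^*$, and a stop in (S3) gives $\|f-\hat p\|\le\hat\lambda\le\lambda^*+t$.*

*Proof.* We first prove correctness. Suppose that the steps before step $i$ are correct. By (9) and (10), no constraint is narrow at level $L$. If a cube of level $k\ge1$ is examined, then its parent has a narrow constraint, so $\eta\tau_i/2<8\varepsilon_{k-1}$. Thus, with $C_2=2^{s+5}/\eta$, every level $k\ge0$ examined in step $i$ satisfies
$$2\tau_i\le C_2\varepsilon_k. \tag{13}$$

Say that a *failure* occurs when a bad estimate $f_{Q,j}$ is computed, with $Q$ of level $k$, and one of the following holds:

* $j=J_Q$;
* $Q$ contains the point of a constraint in some $R_l$ with $\eta t/2\le2^{-l}\le C_2\varepsilon_k$.

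The second case concerns at most $C(L-k+1)$ nonrandom cubes of level $k$. By (6), the probability that a failure ever occurs is at most
$$\sum_{k=0}^L\beta_k\Bigl(\sum_{n\ge1}n^{-2}+C(L-k+1)\Bigr)\le\alpha/2,$$
if $c_0$ is small.

Every step completed before the first failure is correct, by induction. Indeed, if step $i$ returns $a$ from a cube $Q$ of level $k$, then $f_{Q,J_Q}$ is good and $a$ is wide. Hence
$$b_a\ge v_i(a)-8\varepsilon_k\ge v_i(a)-\eta\rho_i(\ell_a),$$
which is (7).

Suppose instead that step $i$ returns nothing. Choose $l$ as in Lemma 2, and let $a=(x,\sigma)\in R_l$. Among the cubes containing $x$ and examined in this step, let $Q$ have the greatest level $k$. It was not split, and its computed estimates are good by (9) and (13). Using (E1) if $a$ is wide and (E2) if it is narrow, we get $\sigma f_{Q,j}(x)-v_i(a)<-2\varepsilon_k$ for some $j$. Hence $b_a<v_i(a)$, and Lemma 2 gives (8).

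If there is no failure, (9) and (11) show that the run is not broken off. The assertions about the answer follow from (8) and $B_{\tau_i}\subset\mathcal E_i$.

To count observations, interrupt the run immediately after its first failure, if there is one. For the interrupted run, let $U_k$ be the number of distinct cubes of level $k$ examined. Let $Z_k$ be the sum of $8^j$ over all bad estimates $f_{Q,j}$ computed at level $k$. These variables are bounded, and (6) gives
$$EZ_k\le2\beta_kEU_k. \tag{14}$$

Whenever a search is begun, $\tau_i\ge\eta\tau/2$. If $\tau=t$, this follows from (9). In the other case, $\tau_i\le\tau$ would cause a stop in (S1), by (10).

If a cube $Q$ of level $k$ is split and $f_{Q,0}$ is good, then the narrow constraint $a$ responsible satisfies $b_a\ge v_i(a)-4\varepsilon_k$. Therefore
$$\tfrac12\eta S_\tau(a)\le S_{\tau_i}(a)\le(1+\eta)\rho_i(\ell_a)+4\varepsilon_k\le C\varepsilon_k.$$
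By (5), there are at most $M_k'=C(1+M_{k-k_1}(\tau))$ such cubes, where $k_1$ is a constant. Consequently
$$U_0\le1,\qquad U_{k+1}\le2^d(M_k'+Z_k). \tag{15}$$

Let $j$ be the largest index for which $f_{Q,j}$ is computed. The total cost of $Q$ is at most $2\cdot8^jn_k$. Suppose that $j\ge1$ and that $Q$ never returns a constraint. Then $f_{Q,j-1}$ or $f_{Q,j}$ is bad. This is clear if the run was interrupted at $f_{Q,j}$. Otherwise some examination passed the test with index $j-1$ and left (E1) at index $j$. In that examination $G_{j-1}-G_j>4\cdot2^{-j}\varepsilon_k$, whereas two good estimates with these indices differ by at most $3\cdot2^{-j}\varepsilon_k$.

By (9), (11) and (13), level $k$ is examined in at most $C(L-k+1)$ steps. At most that many cubes of level $k$ ever return a constraint, and each has $8^{J_Q}\le8\sqrt{U_k}$. The cost at level $k$ is therefore at most
$$Cn_k\bigl(U_k+Z_k+(L-k+1)\sqrt{U_k}\bigr)\le Cn_k\bigl(U_k+Z_k+(L-k+1)^2\bigr).$$

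Summing over $0\le k\le L$, put
$$U=\sum n_kU_k,\qquad Z=\sum n_kZ_k,\qquad W=\sum n_k\bigl(M_k'+(L-k+1)^2\bigr).$$
Since $n_{k+1}\le4^sn_k$, (15) gives $U\le C(W+Z)$ with $C$ independent of $c_0$. By (14), $EZ\le Cc_0\alpha(W+EZ)$. For small $c_0$ it follows that $EZ\le\alpha W/2$, so $P(Z>W)\le\alpha/2$. Thus, with probability at least $1-\alpha$, there is no failure and $\nu\le CW$. The nonrandom number $CW$ is bounded by the right side of (12). ∎

## 4. Rate of Convergence for the Minimal Error

**Theorem 1.** *There is $t_0=t_0(H,s,d)>0$ such that the following holds for $0<t\le t_0$.*

(a) *For every $f\in F$, with probability at least $1-\alpha$, the algorithm with $\delta=0$ gives $\|f-\hat p\|\le\hat\lambda\le\lambda^*+t$ and*
$$\nu\le C\bigl(\Gamma(f,t)\log(1/\alpha)+\Gamma^*(f,t)\bigr).$$

(b) *For every $f$ with $\|f\|_s\le1/2$, every $(t,\alpha)$-method for $\lambda^*$ satisfies*
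$$\operatorname{med}_f\nu\ge c\,\Gamma(f,t)\log(1/\alpha).$$

Since $\Gamma^*\le C\Gamma\log\log(1/t)$, the two bounds differ at most by an iterated logarithm. They agree up to a constant if $\alpha\le1/\log(1/t)$.

Part (a) follows from the Proposition with $\tau=t$. For (b) we need two lemmas. The first is the usual change of measure argument; compare [9].

**Lemma 3.** *Consider a $(t,\alpha)$-method or a $(\delta,\alpha)$-method with $P_f(\nu\le n)\ge1/2$, where $f\in F$. Put $\mu(V)=E_f\#\{i\le\min(\nu,n):X_i\in V\}$. If $f+u\in F$ and no answer is admissible for both $f$ and $f+u$, then*
$$\int u^2\,d\mu\ge\tfrac1{12}\log(1/\alpha).$$

*Proof.* Consider the event that $\nu\le n$ and the answer is admissible for $f$. It has probability at least $3/8$ under $f$ and at most $\alpha$ under $f+u$. The Kullback–Leibler divergence of the two experiments stopped at $\min(\nu,n)$ is $\frac12\int u^2d\mu$. By the data processing inequality it is at least $\frac38\log(1/\alpha)-\log2\ge\frac1{24}\log(1/\alpha)$. ∎

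Fix a smooth function $\phi$ supported in the unit ball, with $0\le\phi\le1=\phi(0)$. Put
$$\phi_{x,e}(y)=e\,\phi\bigl((y-x)/(C_3e^{1/s})\bigr).$$
For large $C_3$ and all sufficiently small $e>0$ we have $\|\phi_{x,e}\|_s\le1/(2m)$.

We also use the following fact. If $\|g\|_s\le C$ and $\|g\|\le e\le C$, then
$$|g(x)-g(y)|\le C'e\,\bigl(|x-y|e^{-1/s}\bigr)^{\min(s,1)}. \tag{16}$$
For $s\le1$ this is the Hölder condition. For $s>1$ it follows from the Landau–Kolmogorov inequality $\|\nabla g\|\le C'e^{1-1/s}$.

**Lemma 4.** *There is a constant $k_0$ with the following property. Let $f\in F$, and let $Q$ be a cube of level $k\ge k_0$ counted by $M_k(t)$. Then there is a function $u$, vanishing outside the $C2^{-k}$-neighbourhood $Q^+$ of $Q$, such that*
$$\|u\|_s\le\tfrac12,\qquad\|u\|\le C\varepsilon_k,\qquad\lambda^*(f+u)>\lambda^*(f)+3t.$$

*Proof.* Note that $t\le\varepsilon_k$. Let $c_1<1/3$ be a small constant.

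*Case 1: $\varepsilon_k\le c_1\lambda^*$.* Choose $a=(x,\sigma)$ with $x\in Q$ and $S_t(a)\le\varepsilon_k$. By (3), $S_{3t}(a)\le3\varepsilon_k$. Let $u=\sigma\phi_{x,4\varepsilon_k}$, and let $V$ be its support in $T$. For $(p,\lambda)\in B_{3t}$ we have $\|f-p\|\le2\lambda^*$ and $\|f-p\|_s\le C$. By (16), the oscillation of $f-p$ on $V$ is at most $\lambda^*$ if $c_1$ is small.

Suppose that $\|f+u-p\|\le\lambda^*+3t$ for some $p\in H$. Then $z=(p,\lambda^*+3t)$ satisfies all constraints of $f$, except possibly the constraints $(y,-\sigma)$ with $y\in V$. Its slack at $a$ is at least $4\varepsilon_k$, so $z\notin B_{3t}$. Let $(p',\lambda')$ be the last point of $B_{3t}$ on the segment from $z^*$ to $z$. One of the exceptional constraints has slack zero there, that is, $-\sigma(f-p')(y)=\lambda'$ for some $y\in V$. Hence the slack of $(p',\lambda')$ at $a$ is at least
$$2\lambda'-\lambda^*\ge\lambda^*>3\varepsilon_k,$$
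a contradiction.

*Case 2: $\varepsilon_k>c_1\lambda^*$.* Put $e=(2/c_1+4)\varepsilon_k$. Choose $m$ points $y_i\in T$ within distance $C2^{-k}$ of $Q$ such that the functions $\phi_{y_i,e}$ have disjoint supports. Since $\dim H<m$, there is a nontrivial relation $\sum\omega_ip(y_i)=0$ on $H$. It shows that $u=\sum\operatorname{sgn}(\omega_i)\phi_{y_i,e}$ has distance at least $e$ from $H$. Hence $\lambda^*(f+u)\ge e-\lambda^*>\lambda^*+3t$. ∎

*Proof of Theorem 1(b).* Let $n=\operatorname{med}_f\nu$ be finite. By Lemmas 3 and 4, each counted cube $Q$ of level $k\ge k_0$ satisfies
$$\mu(Q^+)\ge c\,\varepsilon_k^{-2}\log(1/\alpha).$$
Go through these cubes from the finest level to the coarsest, and select $Q$ if $Q^+$ is disjoint from the neighbourhoods already selected. Assign each cube to a selected cube of equal or finer level whose neighbourhood meets its own.

A selected cube of level $k$ receives boundedly many cubes from each level $k'\le k$. Their total contribution to $\Gamma$ is therefore at most $C\varepsilon_k^{-2}$. Since $\mu(T)\le n$, we obtain
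$$n\ge c\log(1/\alpha)\sum_{k\ge k_0}\varepsilon_k^{-2}M_k(t).$$
The omitted levels contribute at most a constant to $\Gamma(f,t)\ge ct^{-2}$, hence at most one half of it for small $t_0$. ∎

*Remark.* In general $S_t$ cannot be replaced by the gap $t+\lambda^*-|f-p^*|$ familiar from maximization. Let $d=1$ and $s=2$, let $H$ be spanned by $x-\frac12$, and let $f(x)=c\,(1-(\frac12-x)_+^2)$ with small $c$. Then $p^*=0$ is the unique best approximation, and every point of $[\frac12,1]$ is extremal. Using $p=0$ and $p=2\sqrt{ct}\,(x-\frac12)$, one finds $M_k(t)\le C(1+2^{-k}t^{-1/2})$. Thus $O(t^{-2})$ observations suffice for $\lambda^*$, although the gap would suggest $t^{-5/2}$.

## 5. The Order $n^{-1/2}$ for the Best Approximation

A best approximation $p^*$ is *strongly unique* if $\|f-p\|\ge\lambda^*+c_f\|p-p^*\|$ for all $p\in H$. The *repeated algorithm* runs the algorithm of Section 2 with parameters $(2^{-j}\delta,\delta,2^{-j}\alpha)$ and new observations, for $j=1,2,\dots$, until a run stops in (S1). By the Proposition it is a $(\delta,\alpha)$-method for $p^*$ when $0<\delta\le1$.

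**Theorem 2.** *Assume that $h_0,\dots,h_N$ have no common zero. Let $\|f\|_s\le1/2$ and $f\notin H$.*

(a) *For sufficiently small $\delta$, every $(\delta,\alpha)$-method for $p^*$ has $\operatorname{med}_f\nu\ge c\,\Gamma(f,\delta)\log(1/\alpha)$. If $p^*$ is strongly unique, then with probability at least $1-\alpha$ the repeated algorithm has*
$$\nu\le C_f\bigl(\Gamma(f,\delta)\log(1/\alpha)+\Gamma^*(f,\delta)\bigr).$$

(b) *Fix $\alpha$. There are $(\delta,\alpha)$-methods for $p^*$ with $\operatorname{med}_f\nu=O(\delta^{-2})$ as $\delta\to0$ if and only if both of the following conditions hold:*

1. *$p^*$ is strongly unique.*
2. *The sets $A_\varepsilon=\{x:|f-p^*|(x)\ge\lambda^*-\varepsilon\}$, $0<\varepsilon\le1$, can be covered by a bounded number of cubes of side $\varepsilon^{1/s}$.*

*In that case the repeated algorithm attains this order.*

*Proof.* (a) Take $t=\delta$ in Lemma 4. For $k$ beyond a bound depending on $f$, Case 1 applies. Moreover, by compactness, some $q\in H$ is then positive on the support $V$ of $u$.

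Suppose that a best approximation $p$ of $f+u$ satisfies $\|p-p^*\|\le2\delta$. Then $\|f-p\|<\lambda^*(f+u)$. Hence all extremal points of $f+u-p$ lie in $V$ and have sign $\sigma$. Adding a small positive multiple of $\sigma q$ to $p$ reduces the error, which is impossible. Thus no answer is admissible for both $f$ and $f+u$, and the proof of Theorem 1(b) gives the lower bound.

Now let $p^*$ be strongly unique, so that $D(t)\le C_ft$. With probability at least $1-\alpha$, the conclusions of the Proposition with $\tau=t$ hold in every run. If such a run stops in (S3), then $\tau_i\le2t$ by (9). As it did not stop in (S1), (10) gives $\delta<C_1D(2t)\le C_ft$. Since $t=2^{-j}\delta$, the number of runs is bounded in terms of $f$. The upper bound now follows from (12), (3) and (5).

(b) If $p^*$ is strongly unique, then
$$\lambda^*-|f-p^*|\le S_t\le\lambda^*-|f-p^*|+C_ft. \tag{17}$$
Under condition 2, the numbers $M_k(\delta)$ are therefore bounded. Hence $\Gamma$ and $\Gamma^*$ are $O(\delta^{-2})$, and (a) gives sufficiency.

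Conversely, assume condition 1 and $\operatorname{med}_f\nu=O(\delta^{-2})$. By (a), $\Gamma(f,\delta)=O(\delta^{-2})$. Take $\delta=\varepsilon_k/(2C_f)$, with $C_f$ from (17). The cubes counted by $M_k(\delta)$ cover $A_{\varepsilon_k/2}$, and $M_k(\delta)\le\varepsilon_k^2\Gamma(f,\delta)=O(1)$. This gives condition 2.

It remains to prove that condition 1 is necessary. If it fails, the directional derivative of the convex function $p\mapsto\|f-p\|$ at $p^*$ vanishes in some direction $q$ with $\|q\|=1$. Thus
$$e:=\|f-p^*-3\delta q\|-\lambda^*=o(\delta).$$
At the points in (2) this implies $\sigma_iq(x_i)\ge0$, and therefore $q(x_i)=0$.

Given $\gamma>0$, choose smooth functions $\chi_i$ with $0\le\chi_i\le1=\chi_i(x_i)$ and with disjoint supports on which $|q|\le\gamma$. Put
$$u=\sum_i\chi_i\,(3\delta q+\sigma_ie).$$
For small $\delta$ we have $f+u\in F$ and $\|u\|\le4\gamma\delta$. Furthermore,
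$$f+u-p^*-3\delta q=\sum_i\chi_i\,(f-p^*+\sigma_ie)+\Bigl(1-\sum_i\chi_i\Bigr)(f-p^*-3\delta q).$$
This function has norm at most $\lambda^*+e$ and takes the value $\sigma_i(\lambda^*+e)$ at $x_i$. By (2), $p^*+3\delta q$ is a best approximation of $f+u$. Lemma 3 yields $\delta^2\operatorname{med}_f\nu\ge c\gamma^{-2}$. Since $\gamma$ is arbitrary, $\delta^2\operatorname{med}_f\nu\to\infty$. ∎

**Corollary.** *Let $d=1$ and $s=2$, let $H\subset C^2[0,1]$ be a Haar space, and let $f\in C^2[0,1]\setminus H$ with $\|f\|_s\le1/2$. The order in Theorem 2(b) is attainable if and only if $(f-p^*)'$ and $(f-p^*)''$ do not both vanish at any extremal point of $f-p^*$.*

*Proof.* A Haar space has no common zero, and its best approximations are strongly unique [12]. If the derivative condition holds, the extremal points are isolated and hence finite in number. Then $\lambda^*-|f-p^*|$ is at least a positive multiple of the squared distance to them, which gives condition 2. If both derivatives vanish at an extremal point, then $A_\varepsilon$ contains an interval whose length divided by $\sqrt\varepsilon$ tends to infinity. ∎

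At interior points, this is the nondegeneracy contained in the stability condition (27) of [15]. The Haar condition involving $f$, and uniqueness of the alternant, are not needed.

## 6. Minimax Rates of Convergence

Let $d=1$ and $N\ge1$. Assume in addition that $H$ is an *extended Haar space*: $H\subset C^N[0,1]$, and each nonzero element has at most $N$ zeros, counted with multiplicity. The polynomials of degree at most $N$ are an example.

Let $n_{\rm seq}(\delta)$ be the least $n$ for which some method using at most $n$ observations satisfies
$$\sup_{f\in F}P_f(\|\hat p-p^*\|>\delta)\le1/8.$$
Define $n_{\rm fix}(\delta)$ in the same way for methods whose observation points are fixed in advance.

**Theorem 3.** *Under these assumptions, put $\kappa=2+2N/s+N/s^2$. As $\delta\to0$,*
$$n_{\rm seq}(\delta)\asymp\delta^{-\kappa},\qquad n_{\rm fix}(\delta)\asymp\delta^{-\kappa-1/s}\log(1/\delta).$$
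*Equivalently, the minimax orders from $n$ observations are, respectively,*
$$n^{-s^2/(2s^2+2sN+N)}\qquad\text{and}\qquad\Bigl(\frac{\log n}{n}\Bigr)^{s^2/((2s+1)(s+N))}.$$

*Proof.* **Two deterministic inequalities.** For $x_0<\dots<x_N$, the quotient
$$\det(h_k(x_i))\Big/\prod_{i<j}(x_j-x_i)$$
is a determinant of divided differences. It extends continuously and without zeros to coincident nodes. Hence it has constant sign and is bounded away from zero and infinity. Cramer's rule gives
$$\|q\|\le C\sum_{i=0}^N|q(x_i)|\prod_{j\le N,\ j\ne i}|x_i-x_j|^{-1}\qquad(q\in H). \tag{18}$$
For the same reason, any $N+2$ increasing points carry a relation $\sum(-1)^i\omega_iq(x_i)=0$ on $H$ with positive weights $\omega_i\asymp\prod_{j\ne i}|x_i-x_j|^{-1}$.

Let $f\in F$ with $\lambda^*>0$, and let $x_0<\dots<x_{N+1}$ be an alternant with signs $\sigma_i$. By (16), its points have mutual distances at least $c(\lambda^*)^{1/s}$. Put $R=x_{N+1}-x_0$. Every $x_i$ is at distance at least $R/2$ from $x_0$ or from $x_{N+1}$, so
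$$\omega_i\le CR^{-1}(\lambda^*)^{-N/s}.$$
If $\|f-p\|\le\lambda^*+t$ and $q=p-p^*$, then $\sigma_iq(x_i)\ge-t$. The relation gives $\sum\omega_i|q(x_i)|\le2t\sum\omega_i$. By (18),
$$\|q\|\le CR\sum\omega_i|q(x_i)|\le Ct(\lambda^*)^{-N/s}.$$
Also $\|q\|\le2\lambda^*+t$, and this remains true for $\lambda^*=0$. Taking the better of the two bounds, we obtain
$$D(t)\le Ct^{s/(s+N)}\qquad(f\in F,\ 0<t\le1). \tag{19}$$

**Upper bounds.** By (19), we can choose $t=c\,\delta^{1+N/s}$ so that $C_1D(t)\le\delta$ for all $f\in F$.

For a fixed design, take the least $k$ with $4\varepsilon_k\le t$. Compute $f_{Q,0}$ on all cubes of level $k$, with $2^{-k}/8$ in place of $\beta_k$. Let $\hat p$ minimize the largest deviation from these estimates. With probability at least $7/8$ we have $\|f-\hat p\|\le\lambda^*+t$, and hence $\|\hat p-p^*\|\le\delta$. The number of observations is at most
$$Ct^{-2-1/s}\log(1/t)\le C\delta^{-\kappa-1/s}\log(1/\delta).$$

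For a sequential design, run the algorithm with parameters $(t,\delta,1/8)$. On the event of the Proposition, both stopping rules give $\|\hat p-p^*\|\le\delta$. The function $D$ is continuous by (3), and $D(1)\ge2$. Thus there is $\tau\in[t,1]$, depending on $f$, with $C_1D(\tau)=\delta$.

Choose two points $(p,\lambda^*+\tau)$ and $(p',\lambda^*+\tau)$ of $B_\tau$ such that $q=p-p'$ has norm $\delta/C_1$. Their slacks at $(x,\sigma)$ are nonnegative and differ by $|q(x)|$. Hence
$$S_\tau(x)\ge|q(x)|\qquad(x\in T).$$
By (18), the set $\{|q|\le\varepsilon_k\}$ does not contain $N+1$ points with mutual distances exceeding $C(\varepsilon_k/\delta)^{1/N}$. It is therefore covered by $N$ intervals of twice this length, and
$$M_k(\tau)\le C\bigl(1+2^k(\varepsilon_k/\delta)^{1/N}\bigr).$$
Insert this in (12). Since $2s+1-s/N>0$, both resulting sums are bounded by a multiple of their last terms. We obtain
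$$\nu\le C\bigl(t^{-2}+t^{-2-1/s}(t/\delta)^{1/N}\bigr)\le C\delta^{-\kappa}.$$
Terminating the algorithm at this bound proves $n_{\rm seq}(\delta)\le C\delta^{-\kappa}$.

**A family of alternatives.** Fix a smooth $\Psi$ supported in $[0,1]$, with $|\Psi|\le1$, which equals $(-1)^i$ on the middle third of $[i/m,(i+1)/m]$ for $i=0,\dots,N+1$. Put $r=C_4\delta^{1/s}$, and let $I=[y,y+r]\subset[0,1]$. For large $C_4$ and small $\delta$, the function
$$f_0(x)=3\delta\,\Psi((x-y)/r)$$
has $\|f_0\|_s\le1/2$. It has $m$ plateaus of alternating sign, so its best approximation is $0$.

Choose $q\in H$ with $\|q\|=3\delta$ and an $N$-fold zero at $y$. By Taylor's formula, $|q|\le e$ on $I$, where
$$e:=C\delta r^N\asymp\delta^{1+N/s}.$$
Each plateau contains $M$ disjoint closed intervals of length $2C_3(3e)^{1/s}$, called *cells*, where
$$M\asymp re^{-1/s}\asymp\delta^{-N/s^2}.$$
For a cell $V$ with midpoint $x$ in plateau $i$, put $u_V=(-1)^i\theta\phi_{x,3e}$. Here $\theta\in[0,1]$ is chosen by the intermediate value theorem so that
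$$\max_V\,(-1)^i(u_V-q)=2e.$$

Select one cell $V_i$ in each plateau, and put $g=f_0+\sum u_{V_i}\in F$. On $V_i$, the function $(-1)^i(g-q)$ is at least $3\delta-e$ and has maximum $3\delta+2e$. Elsewhere $|g-q|\le3\delta+e$. By the alternation theorem, the best approximation of $g$ is $q$. No answer is therefore admissible for both $f_0$ and $g$.

**Lower bound for sequential designs.** Fix any $I$, and apply Lemma 3 at $f_0$. In each plateau choose a cell with $\mu(V_i)\le n/M$. Then $9e^2mn/M\ge c$, so
$$n\ge cMe^{-2}\asymp\delta^{-\kappa}.$$

**Lower bound for fixed designs.** We use the second moment method [14, Chap. 2]. Choose $I$ so that its interior contains at most $2nr$ design points, counted with multiplicity. In each plateau at least $M/2$ cells contain at most $4nr/M$ points. Choose the $V_i$ independently and uniformly among these cells.

Under $f_0$, the likelihood ratio of the resulting mixture is a product of $m$ independent factors. Each factor is an average of at least $M/2$ independent variables with mean one and second moment at most $\exp(36e^2nr/M)$. If $36e^2nr/M\le\frac12\log M$, the likelihood ratio thus has second moment at most $(1+2M^{-1/2})^m$, which tends to one. The total variation distance between the mixture and $P_{f_0}$ then tends to zero. A method with error probability at most $1/8$ forces this distance to be at least $3/4$. Hence, for small $\delta$,
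$$n\ge\frac{M\log M}{72\,re^2}\asymp\delta^{-\kappa-1/s}\log(1/\delta).\qquad∎$$

*Remark.* By Theorem 1, the worst case over $F$ for the minimal error has order $t^{-2-d/s}$ at fixed $\alpha$, and it occurs at $f=0$. This exponent does not depend on $N$. The best approximation is harder to estimate because an alternant can be confined to an interval of length about $\delta^{1/s}$. Changes of $f$ of size $\delta^{1+N/s}$ on this interval then move $p^*$ by about $\delta$. A sequential method can concentrate its observations there, while a fixed design must provide this accuracy everywhere. This accounts for the factor $\delta^{-1/s}$ in Theorem 3.

## References

1. P. K. Agarwal, S. Har-Peled and K. R. Varadarajan, Approximating extent measures of points, *J. ACM* **51** (2004), 606–635.
2. S. Assadi and C. Wang, Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits, *in* "Proc. 52nd ACM Symposium on Theory of Computing," 2020.
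3. F. Bachoc, T. Cesari and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977.
4. E. W. Cheney, "Introduction to Approximation Theory," McGraw–Hill, New York, 1966.
5. É. de Montbrun and S. Gerchinovitz, Certified multi-fidelity zeroth-order optimization, *SIAM/ASA J. Uncertain. Quantif.* **12** (2024), 1135–1164.
6. E. Even-Dar, S. Mannor and Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, *J. Mach. Learn. Res.* **7** (2006), 1079–1105.
7. M. Grötschel, L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer, Berlin, 1988.
8. D. Kane, S. Karmalkar and E. Price, Robust polynomial regression up to the information theoretic limit, arXiv:1708.03257.
9. E. Kaufmann, O. Cappé and A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, *J. Mach. Learn. Res.* **17** (2016), 1–42.
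10. A. Kroó, The correctness problem for best approximations by trigonometric polynomials in the class $W_0^rH[\omega]_C$, *Mat. Zametki* **22** (1977), 85–101.
11. A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
12. D. J. Newman and H. S. Shapiro, Some theorems on Čebyšev approximation, *Duke Math. J.* **30** (1963), 673–681.
13. M. Pantel, "Adaptive Verfahren der stochastischen Approximation," Dissertation, Universität Essen, 1979.
14. A. B. Tsybakov, "Introduction to Nonparametric Estimation," Springer, New York, 2009.
15. H. Walk, A stochastic Remes algorithm, *J. Approx. Theory* **49** (1987), 79–92.
16. Y. Wang, S. Balakrishnan and A. Singh, Optimization of smooth functions with noisy observations: local minimax rates, arXiv:1803.08586.
17. R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986.
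18. S. Zheng, B. Waggoner, Y. Liu and Y. Chen, Active information acquisition for linear optimization, arXiv:1709.10061.
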